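# A short proof of the convergence rates and topology preservation of the Local Convex Hull

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local convex hull estimates the support of a density by the union of the convex hulls of the observations lying within distance $r_n$ of an observation. Suppose that balls roll freely inside and outside the support, and that the density is at least a constant times the power $\alpha\ge 0$ of the distance to the boundary. For $r_n$ proportional to $(\ln n/n)^{1/(d+1+2\alpha)}$, Aaron showed that the support and its boundary are estimated at rate $r_n^2$, and that both are eventually recovered up to homeomorphism. We give a short, self-contained proof of these results under the same hypotheses. It rests on one union bound and on the parallelogram identity.

**Key Words:** convex hull, support estimation, boundary estimation, geometric inference.

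**AMS Classification:** 62G05, 62G20, 60D05.

## 1 Introduction

Let $\mathcal X_n=\{X_1,\dots,X_n\}$ be an i.i.d. sample from a density $f$ on $\mathbb R^d$, with support $S=\overline{\{f>0\}}$. A good estimator of $S$ should be close to $S$ in measure, have a boundary close to $\partial S$, and have the topology of $S$.

For convex supports the natural choice is the convex hull $\mathcal H(\mathcal X_n)$, whose rates are studied in [DW96]. For other supports one can use a union of balls ([DW80], [CRC04]) or the $r$-convex hull ([Cas07]). Following a nearest-neighbor construction of [GW04], Aaron [Aar14] studied the *local convex hull*

$$\hat H_r=\bigcup_{X\in\mathcal X_n}K_X,\qquad K_X=\mathcal H\big(\mathcal B(X,r)\cap\mathcal X_n\big).$$

Her main results concern smooth supports. They give the convergence rates (Theorem 3 there) and the preservation of the topology (Theorem 5 there), and we prove both. A journal version was published with Bodart [AB16]. Its text was not available to us, so our numbering and comparisons refer to [Aar14].

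Later work treats related estimators. Divol [Div21] obtains rates for a variant of $\hat H_r$ on manifolds without boundary, with no topological guarantee. Manifolds with boundary are estimated by a different construction in [AAL21]. In [KMM26], homotopy groups of unions of small convex hulls are studied through direct and inverse limits. We know of no shorter proof of Aaron's two theorems in this literature.

The proof in [Aar14] needs two uniform estimates, one for empty balls and one for empty tangent cylinders. The cylinders must be perturbed, and then fitted into empty half-balls case by case. For the topology, the hardest step is the injectivity of the projection $\partial\hat H_r\to\partial S$. It is obtained by contradiction, through an analysis of boundary faces, their normals and thin spherical caps. Two changes remove these steps.

- We prove a single probabilistic statement: every point that is not too close to $\partial S$ in $S$ is a convex combination of observations within distance $r/20$ of it (Lemma 1). It serves both the rates and the topology.
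- We observe that, for *any* finite set of observations and any $x\in\hat H_r$, there is a hull $K_X$ containing $x$ and a point $m\in K_X$ well inside $\mathcal B(X,r)$ such that every direction entering $K_X$ from $m$ also enters it from $x$ (Lemma 4). This shows directly that the inward normal of $S$ points into $\hat H_r$.

Several ingredients are borrowed. Regions of width $r$ and height $r^2$ appear in [DW96] and [Aar14]. Recentering a ball at a vertex of a small simplex, and stretching along normals, both come from the proof of Theorem 5 in [Aar14]. Trapping a point in a random hull by means of orthants or of a symmetric neighborhood is classical; see the Macbeath regions in [BL88]. Lemma 2 is a standard kind of estimate; compare [Aar14, Lemma 9] and [Div21, Lemma 3.2]. Sets that meet each normal segment in an interval are called vertically convex in [ACDL24], where this property is also used to obtain homeomorphisms.

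Section 2 states the hypotheses and the theorem. Section 3 locates $\hat H_r$ up to a thin layer around $\partial S$. Section 4 builds the homeomorphism and concludes the proof. The appendix proves the standard facts on rolling balls that we use.

**Additional notations.** We write $\mathcal B(x,r)$ for the closed ball, $|A|$ for the Lebesgue measure, $\Delta$ for the symmetric difference and $d_H$ for the Hausdorff distance. The *depth* of a point $x$ is

$$\delta(x)=d(x,\partial S)\ \text{ if }x\in S,\qquad \delta(x)=-d(x,\partial S)\ \text{ if }x\notin S.$$

The function $\delta$ is 1-Lipschitz and $S=\{\delta\ge0\}$. "Eventually almost surely" (e.a.s.) means: with probability one, for all large $n$. We discard the null event on which some observation lies outside $S$.

## 2 Shape conditions and main result

**Definition 1.** Balls of radius $R_S>0$ *roll freely inside and outside* $S$ if each $p\in\partial S$ belongs to two closed balls of radius $R_S$, one contained in $S$ and the other in $\overline{S^c}$.

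**Definition 2.** For $\alpha\ge0$, the density $f$ is *$\alpha$-quickly decreasing* if $f\ge C_1\delta^\alpha$ on $S$ for some $C_1>0$.

Together these conditions force $S$ to be compact. Indeed, each point of $S$ lies in a ball of radius $R_S$ contained in $S$, and the probabilities of such balls have a positive lower bound.

**Theorem 1** ([Aar14, Theorems 3 and 5]). *Suppose that $f$ is $\alpha$-quickly decreasing and that balls of radius $R_S$ roll freely inside and outside $S$. Fix any $\lambda>0$ and let $r_n=\lambda(\ln n/n)^{1/(d+1+2\alpha)}$. There is a constant $C$ such that, e.a.s.:*

*i) $|\hat H_{r_n}\Delta S|\le C(\ln n/n)^{2/(d+1+2\alpha)}$;*

*ii) $d_H(\partial\hat H_{r_n},\partial S)\le C(\ln n/n)^{2/(d+1+2\alpha)}$;*

*iii) some homeomorphism of $\mathbb R^d$ maps $S$ onto $\hat H_{r_n}$, and hence $\partial S$ onto $\partial\hat H_{r_n}$.*

A dilation only changes the constants, so **we take $R_S=1$ in all proofs**. We use three standard properties (see [Fed59], [Wal99]), proved in the appendix.

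**Property 1.** *The rolling balls at $p\in\partial S$ are $\mathcal B(p+u_p,1)$ (inside) and $\mathcal B(p-u_p,1)$ (outside), for a unique unit vector $u_p$. If $p$ is a point of $\partial S$ nearest to $x$, then $x=p+\delta(x)u_p$. For $0<r<1$, the map $(p,t)\mapsto p+tu_p$ is a homeomorphism from $\partial S\times[-r,r]$ onto $\{|\delta|\le r\}$, and $\delta(p+tu_p)=t$.*

**Property 2.** *For $p\in\partial S$ and $y\in\mathbb R^d$, we have $|\delta(y)-\langle y-p,u_p\rangle|\le\frac12\|y-p\|^2$.*

**Property 3.** *As $\varepsilon\to0$, the set $\{|\delta|\le\varepsilon\}$ has measure $O(\varepsilon)$.*

## 3 Convergence rates

Until Section 4.3, we fix $n$ and two positive numbers $r,\varepsilon$ with

$$8r^2\le\varepsilon\le r/60. \tag{1}$$

In particular $r\le1/480$. The only information we need on the sample is that

$$x\in\mathcal H\big(\mathcal B(x,r/20)\cap\mathcal X_n\big)\quad\text{whenever }\delta(x)\ge\varepsilon. \tag{2}$$

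### 3.1 Deep points are surrounded by observations

**Lemma 1.** *Assume (1) and put $c=C_14^{-\alpha-1}(40\sqrt d)^{1-d}$. Then (2) holds outside an event of probability at most*

$$|S|\,(8\sqrt d/\varepsilon)^d\exp\big(-c\,n\,r^{d-1}\varepsilon^{\alpha+1}\big).$$

*Proof.* Put $h=\varepsilon/4$ and $\ell=r/(40\sqrt d)$, so that $2r^2\le h\le r/240$. Let $G$ be the set of points of the grid $(h/\sqrt d)\mathbb Z^d$ that have depth at least $3h$. The cubes of side $h/\sqrt d$ centered at these points lie in $S$ and do not overlap, so $\#G\le|S|(\sqrt d/h)^d$.

For each $z\in G$, choose a nearest point $p\in\partial S$. In orthonormal coordinates with origin $z$ and last axis $u_p$, define

$$Q_z=[-\ell,\ell]^{d-1}\times[-h,h].$$

This box lies in $\mathcal B(z,r/30)$, and every $y\in Q_z$ has depth at least $h$. The latter is clear if $\delta(z)\ge r$. Otherwise $\|y-p\|\le2r$, and Properties 1 and 2 give $\delta(y)\ge\delta(z)-h-2r^2\ge h$.

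The coordinate hyperplanes cut $Q_z$ into $2^d$ closed boxes, each of probability at least $C_1h^{\alpha+1}\ell^{d-1}=c\,r^{d-1}\varepsilon^{\alpha+1}$. By the union bound, outside an event of the announced probability, all these boxes contain an observation, for all $z\in G$.

In that case, for any vector $v$, the box whose signs are those of $v$ contains an observation $Y$ with $\langle Y-z,v\rangle\ge0$. So no hyperplane strictly separates $z$ from $Q_z\cap\mathcal X_n$, that is, $z\in\mathcal H(Q_z\cap\mathcal X_n)$.

Now let $\delta(x)\ge\varepsilon=4h$. The vertices $z$ of a grid cell containing $x$ are within distance $h$ of $x$. They therefore belong to $G$ and satisfy $Q_z\subset\mathcal B(x,r/20)$. As $x$ is a convex combination of these vertices, (2) follows. $\square$

### 3.2 Location of $\hat H_r$

**Lemma 2.** *Assume (1). If $p\in\partial S$ and $K_X$ meets $\mathcal B(p,r)$, then $\langle y-p,u_p\rangle\ge-\varepsilon$ for all $y\in K_X$.*

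*Proof.* Each observation $Y\in K_X$ satisfies $\|Y-p\|\le3r$ and $\delta(Y)\ge0$. Property 2 gives $\langle Y-p,u_p\rangle\ge-9r^2/2\ge-\varepsilon$. This inequality passes to convex combinations. $\square$

**Lemma 3.** *Under (1) and (2), $\ \{\delta\ge\varepsilon\}\subset\hat H_r\subset\{\delta\ge-\varepsilon\}$.*

*Proof.* If $\delta(x)\ge\varepsilon$, then by (2) the ball $\mathcal B(x,r/20)$ contains an observation $X$. This ball lies in $\mathcal B(X,r)$, so (2) gives $x\in K_X$.

If $x\in K_X\setminus S$, a nearest point $p\in\partial S$ satisfies $\|x-p\|\le\|x-X\|\le r$. Lemma 2 then gives $\delta(x)=\langle x-p,u_p\rangle\ge-\varepsilon$. $\square$

## 4 Preservation of the topology

### 4.1 Moving inward

We want to show that a point of $\hat H_r$ near $\partial S$ can move along the inward normal without leaving $\hat H_r$. The difficulty is that a point of $K_X$ may be close to the sphere $\partial\mathcal B(X,r)$, where the observations provided by (2) need not belong to $K_X$. The next lemma transfers the question to a point $m$ far from that sphere. It needs no assumption on the sample or on $r$.

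**Lemma 4.** *For each $x\in\hat H_r$ there are $X\in\mathcal X_n$, $m\in K_X$ and $\theta>0$ such that*

$$x\in K_X,\qquad \|m-X\|\le\tfrac{\sqrt3}{2}\,r,\qquad x+\theta(K_X-m)\subset K_X .$$

*Proof.* Write $x=\sum_i\gamma_iY_i$ as a convex combination, with all $\gamma_i>0$, of observations $Y_i\in\mathcal B(X',r)$, where $X'\in\mathcal X_n$.

If all the $Y_i$ lie in $\mathcal B(Y_1,r)$, take $X=m=Y_1$. Otherwise $\|Y_j-Y_1\|>r$ for some $j$, and we take $X=X'$ and $m=(Y_1+Y_j)/2$. The parallelogram identity then gives

$$\|m-X\|^2=\tfrac12\|Y_1-X\|^2+\tfrac12\|Y_j-X\|^2-\tfrac14\|Y_j-Y_1\|^2\le\tfrac34r^2 .$$

In both cases all the $Y_i$ belong to $K_X$. Let $\theta=\min_i\gamma_i$. For every $w\in K_X$, the point $x-\theta m+\theta w$ is a convex combination of the $Y_i$ and $w$, so it belongs to $K_X$. $\square$

**Lemma 5.** *Assume (1) and (2). Let $x=p+tu_p\in\hat H_r$, with $p\in\partial S$ and $|t|\le r$. Then $x+su_p$ is interior to $\hat H_r$ for all small enough $s>0$.*

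*Proof.* Take $X,m,\theta$ from Lemma 4 and put $w=m+(r/20)u_p$. Lemma 2 gives $\langle m-p,u_p\rangle\ge-\varepsilon$. Also $\|w-p\|\le r/20+2r+r<4r$. By Property 2 and (1),

$$\delta(w)>\frac r{20}-\varepsilon-8r^2\ge\varepsilon,\qquad\text{while}\qquad\|w-X\|\le\frac{\sqrt3}2r+\frac r{20}<r-\frac r{20}.$$

So every $w'$ close enough to $w$ satisfies $\delta(w')\ge\varepsilon$ and $\mathcal B(w',r/20)\subset\mathcal B(X,r)$. By (2), such a point belongs to $K_X$. Thus $w$ is interior to $K_X$.

By Lemma 4, the point $x+\theta(w-m)=x+(\theta r/20)u_p$ is then interior to $K_X$. By convexity, so is $x+su_p$ for $0<s\le\theta r/20$. $\square$

### 4.2 The homeomorphism

**Lemma 6.** *Under (1) and (2), there is a homeomorphism $\Phi$ of $\mathbb R^d$ such that $\Phi(S)=\hat H_r$ and $\|\Phi(x)-x\|\le\varepsilon$ for all $x$.*

*Proof.* For $p\in\partial S$, consider the closed set $I_p=\{t\in[-r,r]:p+tu_p\in\hat H_r\}$. By Lemma 3, it has a minimum $g(p)\in[-\varepsilon,\varepsilon]$. Moreover

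$$I_p=[g(p),r]. \tag{3}$$

Indeed, if some $t$ in this interval were missing, the largest element of $I_p$ below $t$ would contradict Lemma 5.

For small $s>0$, the point $p+(g(p)-s)u_p$ lies outside the closed set $\hat H_r$, and $p+(g(p)+s)u_p$ lies in its interior by Lemma 5. By continuity of the normal, the same holds for the points $q+(g(p)\mp s)u_q$ when $q\in\partial S$ is near $p$. Then (3) gives $|g(q)-g(p)|\le s$, so $g$ is continuous.

Using Property 1, define

$$\Phi(p+tu_p)=p+\Big(t+\big(1-|t|/r\big)g(p)\Big)u_p\qquad(p\in\partial S,\ |t|\le r).$$

Since $|g(p)|<r$, this acts on the coordinate $t$ as an increasing bijection of $[-r,r]$. It sends $[0,r]$ onto $I_p$ and moves points by at most $\varepsilon$. So $\Phi$ is a continuous bijection of the compact set $\{|\delta|\le r\}$, hence a homeomorphism of it. It fixes the points with $|\delta|=r$, so it extends by the identity to a homeomorphism of $\mathbb R^d$.

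Outside $\{|\delta|\le r\}$ the sets $S$ and $\hat H_r$ coincide, by Lemma 3. Hence $\Phi(S)=\hat H_r$. $\square$

### 4.3 Proof of Theorem 1

Choose $a\ge8$ such that $c\,a^{\alpha+1}\lambda^{d+1+2\alpha}\ge4$, and put $\varepsilon_n=ar_n^2$. For large $n$, the pair $(r_n,\varepsilon_n)$ satisfies (1). We have

$$c\,n\,r_n^{d-1}\varepsilon_n^{\alpha+1}\ge4\ln n\qquad\text{and}\qquad\varepsilon_n^{-d}=O(n^2),$$

so the probability in Lemma 1 is $O(n^{-2})$. By the Borel–Cantelli lemma, (2) holds e.a.s.

Lemma 3 then gives $\hat H_{r_n}\Delta S\subset\{|\delta|\le\varepsilon_n\}$, and Property 3 yields i). Lemma 6 gives iii). It also gives ii), because $\Phi$ maps $\partial S$ onto $\partial\hat H_{r_n}$ and moves points by at most $\varepsilon_n$. $\square$

## 5 Conclusion

Both the rates and the topology follow from the single condition (2). We have not tried to optimize the numerical constants.

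Lemmas 1 and 6 are non-asymptotic, so they also apply to other radii. For example, keep the hypotheses of Theorem 1 on $f$ and $S$, and take $\varepsilon=r/60$. Then iii) holds e.a.s. for every deterministic sequence that eventually satisfies

$$M(\ln n/n)^{1/(d+\alpha)}\le r_n\le R_S/480,$$

where $M$ depends only on $d$, $\alpha$ and $C_1$. Indeed, when $c\,60^{-\alpha-1}M^{d+\alpha}\ge3$, the bound of Lemma 1 is again $O(n^{-2})$.

## A Appendix

### A.1 Proof of Property 1

The inner balls show that $S$ is the closure of its interior. The interior of an outer ball misses the interior of $S$, so it misses $S$. Hence any inner ball and any outer ball at $p$ have disjoint interiors, and are tangent at $p$. This gives the existence and uniqueness of $u_p$.

The inclusions $\mathcal B(p+u,1)\subset S$ and $\mathcal B(p-u,1)\subset\overline{S^c}$ are preserved under limits of $(p,u)$. So $p\mapsto u_p$ has a compact graph and is continuous.

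Let $p\in\partial S$ be nearest to $x\notin\partial S$. The interior of $\mathcal B(x,|\delta(x)|)$ lies on the same side of $\partial S$ as $x$. This ball is therefore tangent at $p$ to the rolling ball on the other side, which gives $x=p+\delta(x)u_p$.

Conversely, let $0<|t|<1$. The set $\mathcal B(p+tu_p,|t|)\setminus\{p\}$ lies in the interior of the inner ball at $p$ if $t>0$, and of the outer ball if $t<0$. So $p$ is the only point of $\partial S$ nearest to $p+tu_p$, and $\delta(p+tu_p)=t$. The map in the statement is thus a continuous bijection between compact sets, hence a homeomorphism. $\square$

### A.2 Proof of Property 2

By Property 1 and continuity, $\delta(p\pm u_p)=\pm1$. Put $s=\|y-p-u_p\|$. Since $\delta$ is 1-Lipschitz,

$$\delta(y)\ge1-s\ge\tfrac12(1-s^2)=\langle y-p,u_p\rangle-\tfrac12\|y-p\|^2.$$

Replacing $(\delta,u_p)$ by $(-\delta,-u_p)$ gives the other inequality. $\square$

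### A.3 Proof of Property 3

Let $\varepsilon<1$ and let $e_1,\dots,e_d$ be the canonical basis. By Property 1, the set $\{|\delta|\le\varepsilon\}$ is covered by the $d$ compact sets

$$T_j=\{p+tu_p:\ p\in\partial S,\ |t|\le\varepsilon,\ |\langle u_p,e_j\rangle|\ge1/\sqrt d\}.$$

Suppose that $x=p+tu_p$ and $y=x+se_j$ both belong to $T_j$, with $|s|\le1/(2\sqrt d)$. Property 2 gives

$$\frac{|s|}{\sqrt d}\le2\varepsilon+\frac{(|s|+\varepsilon)^2}2\le3\varepsilon+s^2\le3\varepsilon+\frac{|s|}{2\sqrt d},$$

so $|s|\le6\sqrt d\,\varepsilon$. Thus each segment of length $1/(2\sqrt d)$ parallel to $e_j$ meets $T_j$ in a set of diameter at most $6\sqrt d\,\varepsilon$. As $T_j$ lies in a cube that does not depend on $\varepsilon$, Fubini's theorem gives $|T_j|=O(\varepsilon)$. $\square$

## References

[AAL21] E. Aamari, C. Aaron, and C. Levrard. Minimax boundary estimation and estimation with boundary. arXiv:2108.03135.

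[Aar14] C. Aaron. Local Convex Hull support and boundary estimation. Preprint hal-00786393, version 4, 2014.

[AB16] C. Aaron and O. Bodart. Local convex hull support and boundary estimation. *Journal of Multivariate Analysis*, 147:82–101, 2016.

[ACDL24] D. Attali, M. Clémot, B. B. Dornelas, and A. Lieutier. When alpha-complexes collapse onto codimension-1 submanifolds. arXiv:2411.10388.

[BL88] I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291, 1988.

[Cas07] A. Rodríguez-Casal. Set estimation under convexity type assumptions. *Annales de l'Institut Henri Poincaré (B)*, 43:763–774, 2007.

[CRC04] A. Cuevas and A. Rodríguez-Casal. On boundary estimation. *Advances in Applied Probability*, 36:340–354, 2004.

[Div21] V. Divol. Minimax adaptive estimation in manifold inference. arXiv:2001.04896.

[DW80] L. Devroye and G. L. Wise. Detection of abnormal behavior via nonparametric estimation of the support. *SIAM Journal on Applied Mathematics*, 38:480–488, 1980.

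[DW96] L. Dümbgen and G. Walther. Rates of convergence for random approximations of convex sets. *Advances in Applied Probability*, 28:384–393, 1996.

[Fed59] H. Federer. Curvature measures. *Transactions of the American Mathematical Society*, 93:418–491, 1959.

[GW04] W. M. Getz and C. C. Wilmers. A local nearest-neighbor convex-hull construction of home ranges and utilization distributions. *Ecography*, 27:489–505, 2004.

[KMM26] K. Kawamura, S. Majhi, and A. Mitra. The shadow of Vietoris–Rips complexes in limits. arXiv:2601.01359.

[Wal99] G. Walther. On a generalization of Blaschke's rolling theorem and the smoothing of surfaces. *Mathematical Methods in the Applied Sciences*, 22:301–316, 1999.
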